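# A POLYNOMIAL LOWER BOUND ON THE NUMBER OF FUNCTION EVALUATIONS FOR MONOTONE EQUATIONS OF POLYLOGARITHMIC BANDWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine system of half-bandwidth $w$ is determined by $2w+2$ evaluations, whatever its dimension $n$. It is shown here that this principle has no global counterpart for nonlinear monotone equations. For every $\gamma<1/3$ and all large $n$, there are monotone Lipschitzian systems of half-bandwidth $(\log n)^{O(1)}$ for which any method, deterministic or randomized, needs $n^{\gamma}$ evaluations in the worst case to reach a residual of order $n^{-1/2}$. The bound persists as a bound on the number of rounds if derivatives are supplied and quasi-polynomially many points are evaluated in each round. At a residual of order $n^{-3/2}$, it also holds for smooth, strongly monotone gradient maps with condition number $O(n^2)$. In particular, no method solves all banded monotone equations with a number of evaluations polynomial in the bandwidth and in the logarithms of the dimension and the accuracy. The proof encodes a long computation in a narrow convex feasibility problem and controls the growth of errors recursively. A consequence for $\ell_1$-regularized problems with a banded nonquadratic loss is included.

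**Keywords.** Banded systems; Derivative-free methods; Evaluation complexity; Lower bounds; Nonlinear monotone equations.

## 1. INTRODUCTION

Derivative-free iterative methods are the standard tools for the large-scale problem

$$F(x)=0,\qquad x\in\Psi, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitzian, and $\Psi$ is closed and convex. Many of them combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [2]. One example is the three-term Dai–Liao method of Muhammad, Tammer, Awwal and Elster [1], which is the starting point of this paper. Such methods are compared by the number of evaluations of $F$ needed to reach $\|F(x)\|\le\varepsilon$.

The systems used in these comparisons have more structure than the convergence theory assumes. In eight of the nine large-scale test problems of [1], the $i$-th equation involves only $x_{i-1},x_i,x_{i+1}$. Locally, structure of this kind is decisive. By the coloring technique of Curtis, Powell and Reid [3], a Jacobian of half-bandwidth $w$ costs $2w+1$ finite differences, independently of $n$. Sparse and partitioned quasi-Newton methods [4, 5] exploit the same structure. One may therefore hope for a global method whose cost is governed by $w$ and is almost insensitive to the dimension and the conditioning. Writing $R$ for a bound on the distance from the starting point to a solution, we ask:

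*Can every banded monotone system be solved with a number of evaluations polynomial in $w$ and $\log(nLR/\varepsilon)$?*

Let us recall what is known for $\Psi=\mathbb R^n$. Without structure, cutting-plane methods need a number of evaluations that is linear in $n$ up to logarithmic factors [6, 7]. Anchored extragradient methods need $O(LR/\varepsilon)$ evaluations [8]. For gradient maps with condition number $\kappa$, accelerated methods need $O(\sqrt\kappa\log(LR/\varepsilon))$ evaluations [9]. Thus the answer is yes for block diagonal systems, and it is yes for affine systems by [3]. Further support comes from Dong, Jiang, Lee, Padmanabhan and Ye [10]; see also [11]. They minimize a sum of low-dimensional convex terms with a total number of term evaluations nearly linear in the sum of the dimensions. Their terms are, however, evaluated sequentially.

The known lower bounds do not decide the question. Nesterov's tridiagonal quadratic [9] is hard for methods that stay in the span of past residuals, but four evaluations reveal it completely. The rotation that makes it hard for general methods destroys the band. The lower bounds for parallel convex optimization [12, 13, 14] also rely on hidden dense directions. Placing one dense instance inside the band gives a bound of order $w\log(1/\varepsilon)$, and to the best of our knowledge nothing stronger has been published for banded systems.

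In this paper, we answer the question in the negative. For every fixed $\gamma<1/3$, we construct families of half-bandwidth $(\log n)^{O(1)}$ on which every method needs

- $n^{\gamma}$ evaluations, where $F$ is monotone and $LR/\varepsilon=40n$;
- $n^{\gamma}$ evaluations, where $F$ is the gradient of a smooth strongly convex function, $\kappa=3000n^2$, and $\varepsilon$ is of order $n^{-3/2}$.

Hence, in the worst case, a polylogarithmic band can reduce the three unstructured complexities $n$, $LR/\varepsilon$ and $\sqrt\kappa$ at most to about their cube roots. The bounds allow unlimited arithmetic, randomization, exact Jacobians and many simultaneous evaluations, so they also cover Newton-type methods. In terms of the bandwidth, the same construction forces $2^{w^{1/3-o(1)}}$ evaluations while $\log(nLR/\varepsilon)=O(w)$. The bandwidth of our examples grows with $n$, and we make no claim about a fixed bandwidth, such as the tridiagonal case.

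The proof reduces pointer chasing [15] to (1.1). A step of pointer chasing is easily written as a convex constraint, but this constraint may triple the error in an approximate solution. A plain chain of such steps is therefore hard only up to logarithmic length. Our main contribution is a recursive construction that keeps the amplification below 3 over polynomially many steps, inside a polylogarithmic band. It splits a point into weighted cases, as in the convexifications of Balas [16] and of Sherali and Adams [17]. Protecting a computation by redundancy goes back to von Neumann [18], and codes were used by Feige and Kilian [19] to encode long computations robustly in games.

Throughout, $\|\cdot\|$ is the Euclidean norm, $P_K$ is the projection onto a closed convex set $K$, and $[m]:=\{1,\dots,m\}$.

Section 2 contains the construction and the main theorem. In Section 3, we choose the parameters and derive the bounds stated above. Section 4 treats the $\ell_1$-regularized problem, and Section 5 concludes the paper.

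## 2. BANDED SYSTEMS WITH HIDDEN TABLES AND THEIR EVALUATION COMPLEXITY

We first fix the model of computation, and then describe the hard systems.

**Definition 2.1.** A map $F=(f_1,\dots,f_n)^T$ has *half-bandwidth at most $w$* if each $f_i$ depends only on the $x_j$ with $|i-j|\le w$. It is *$\mu$-strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, and *monotone* if this holds with $\mu=0$.

**Definition 2.2.** A *$q$-parallel method* works in rounds. In each round it chooses at most $q$ points of $\mathbb R^n$, using all earlier answers and a random seed. For each point it receives the restriction of $F$ to the ball of radius $n^{-2}$ about that point. At the end it outputs an arbitrary point. No other computation is charged.

An answer contains the value of $F$ and all existing derivatives. In particular, a method that uses $m$ ordinary evaluations is a $1$-parallel method with $m$ rounds.

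**Lemma 2.1.** [20] *Let $K$ be nonempty, closed and convex, and let $G:=I-P_K$. Then $P_K$ and $G$ are nonexpansive, $G$ is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,K)^2$, and*

$$\langle G(u)-G(v),u-v\rangle\ge\|G(u)-G(v)\|^2\quad\text{for all }u,v. \tag{2.1}$$

**Assumption 2.1.** The positive integers $n,q,k,\ell$ satisfy $k\ge2$ and

$$12\,W(5kD)^{\ell}\le n, \tag{2.2}$$

where

$$s:=\lceil\log_2(qn^3)\rceil,\quad H:=3ks,\quad Q:=18k,\quad D:=HQ=54k^2s,\quad W:=D(1+\ell D).$$

This assumption is in force throughout the section. We put

$$T:=k^\ell,\qquad \delta:=\frac sH=\frac1{3k},\qquad \sigma:=\frac1{6n}.$$

By (2.2), $n>24$. Hence $s\ge6$ and $Q\le H$.

**The code and the tables.** There is a set $\mathcal A\subseteq[Q]^H$ of at least $2^s$ words, any two of which agree in fewer than $s=\delta H$ positions. Indeed, the fraction of words agreeing with a given word in at least $s$ positions is at most

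$$\binom Hs Q^{-s}\le\Big(\frac{\mathrm eH}{sQ}\Big)^s=\Big(\frac{\mathrm e}{6}\Big)^s<2^{-s},$$

so the greedy choice of Gilbert [21] succeeds.

Fix $a_0\in\mathcal A$. The only unknown data are $T$ *tables* $\pi_1,\dots,\pi_T:\mathcal A\to\mathcal A$. They define

$$a_t:=\pi_t(a_{t-1}),\qquad t\in[T].$$

For an interval $I\subseteq[T]$, let $\pi_I$ be the map that applies the $\pi_t$, $t\in I$, in increasing order of $t$.

Index the coordinates of $\mathbb R^D$ by pairs $c=(\xi,\eta)\in[H]\times[Q]$. A word $a$ is represented by the $0$–$1$ vector $\iota(a)$ with ones exactly at the pairs $(\xi,a_\xi)$. Define the *mass* and the *error relative to $a$* by

$$\lambda(z):=\frac1H\sum_{\xi,\eta}z_{\xi,\eta},\qquad e_a(z):=\frac1H\sum_{\xi}\sum_{\eta\ne a_\xi}z_{\xi,\eta}.$$

Let $\mathcal S$ be the cone of all $z\ge0$ for which $\sum_\eta z_{\xi,\eta}$ does not depend on $\xi$. This common sum equals $\lambda(z)$. For $z\in\mathcal S$ and distinct $a,b\in\mathcal A$,

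$$0\le e_a(z)\le\lambda(z),\qquad e_a(z)+e_b(z)\ge(1-\delta)\lambda(z)\ge\tfrac23\lambda(z). \tag{2.3}$$

The second inequality holds because each $\xi$ with $a_\xi\ne b_\xi$ contributes at least $\lambda(z)/H$.

**Instructions.** A *state* $u\in\mathbb R^W$ consists of $1+\ell D$ *registers*, each in $\mathbb R^D$. There is one work register $Z$, and there are registers $Y_{j,c}$ of *level* $j\in[\ell]$, with $c\in[H]\times[Q]$.

An *instruction* is a polytope of pairs $(u,u')\in[0,1]^W\times[0,1]^W$, where primes refer to the new state. Each instruction below imposes the listed conditions. In addition, it requires every register that does not appear with a prime to be unchanged.

- $\mathsf{Start}$: $Z'=\iota(a_0)$.
- $\mathsf{End}$: $Z\in\mathcal S$ and $\lambda(Z)=1$.
- $\mathsf{Load}_{j,c}$: $Z'=Y_{j,c}$.
- $\mathsf{Store}_{j,c}$: $Y'_{j,c}=Z$.
- $\mathsf{Merge}_j$: $Z'=\frac1H\sum_cY_{j,c}$.
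- $\mathsf{Split}_j$: there are numbers $\nu_b\ge0$, $b\in\mathcal A$, such that
$$Z=\sum_b\nu_b\,\iota(b),\qquad Y'_{j,(\xi,\eta)}=\sum_{b:\,b_\xi=\eta}\nu_b\,\iota(b)\quad\text{for all }(\xi,\eta). \tag{2.4}$$
- $\mathsf{Look}_t$: $Z,Z'\in\mathcal S$, $\lambda(Z')=\lambda(Z)$, and
$$e_{\pi_t(a)}(Z')\le3e_a(Z)+\sigma\quad\text{for all }a\in\mathcal A. \tag{2.5}$$

Only the instructions $\mathsf{Look}_t$ depend on the tables. A *program* is a sequence $K_1,\dots,K_m$ of instructions. A *run* of it is a sequence of states $u^0,\dots,u^m$ with $(u^{i-1},u^i)\in K_i$ for all $i$.

---

**Algorithm 1: Construction of the program $\mathsf B_j(I)$**

---

**Input:** A level $j\in\{0,\dots,\ell\}$ and an interval $I\subseteq[T]$ with $k^j$ elements.

**Step 1:** If $j=0$ and $I=\{t\}$, return $\mathsf{Look}_t$.

**Step 2:** Divide $I$ into consecutive intervals $I_1,\dots,I_k$ of equal length.

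**Step 3:** For each $i\in[k]$, form the program $\mathsf C_j(I_i)$ consisting of

1. $\mathsf{Split}_j$;
2. for each $c\in[H]\times[Q]$ in a fixed order, the sequence $\mathsf{Load}_{j,c},\ \mathsf B_{j-1}(I_i),\ \mathsf{Store}_{j,c}$;
3. $\mathsf{Merge}_j$.

**Step 4:** Return $\mathsf C_j(I_1),\dots,\mathsf C_j(I_k)$.

---

The program $\mathsf B_j(I)$ changes only $Z$ and registers of level at most $j$.

**Remark 2.1.** Step 3 works for the following reason. Suppose that the correct word is $a$ and that some mass sits on a word $b\ne a$. For most positions $\xi$, the two words are sent through different copies of $\mathsf B_{j-1}$. A copy that receives only wrong mass cannot return more error than that mass. Amplification therefore occurs only for the fraction $\delta$ of positions where $a$ and $b$ agree. The factor $3$ becomes $1+3\delta=1+1/k$, and $k$ such programs in series again have a factor below $3$. The copies are executed one after another and share their lower-level registers. Thus the length is multiplied at each level, while the width grows only additively.

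Let $K_1,\dots,K_M$ be the *full program* $\mathsf{Start},\ \mathsf B_\ell([T]),\ \mathsf{End}$. It contains $D^\ell$ copies of each $\mathsf{Look}_t$. The length $M_j$ of $\mathsf B_j$ satisfies $M_0=1$ and

$$M_j=k\big(D(M_{j-1}+2)+2\big)\le5kD\,M_{j-1}.$$

Since $M=M_\ell+2$, condition (2.2) gives

$$n_0:=(M+1)W\le n/3. \tag{2.6}$$

**Lemma 2.2.** *For every choice of the tables, the full program has a run $x^*\in\{0,1\}^{n_0}$.*

*Proof.* We claim that, from any $0$–$1$ state with $Z=\iota(a)$, the program $\mathsf B_j(I)$ has a run through $0$–$1$ states that ends with $Z=\iota(\pi_I(a))$. Likewise, from any $0$–$1$ state with $Z=0$, it has such a run ending with $Z=0$.

For $j=0$, the choice $Z=Z'=0$ satisfies (2.5). So does the choice $Z=\iota(a)$, $Z'=\iota(\pi_t(a))$. Indeed, the inequality indexed by $a$ reads $0\le\sigma$. Each of the others has left side at most $1$ and right side at least $2$, by (2.3).

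Let $j\ge1$ and $Z=\iota(a)$. In (2.4), take $\nu_a=1$ and $\nu_b=0$ for $b\neq a$. Then $H$ registers of level $j$ contain $\iota(a)$ and the others contain $0$. By induction, the middle part of $\mathsf C_j(I_1)$ can replace each $\iota(a)$ by $\iota(\pi_{I_1}(a))$ and keep the zeros. Then $\mathsf{Merge}_j$ gives $Z=\iota(\pi_{I_1}(a))$. Repeating this for $I_2,\dots,I_k$ proves the claim. If $Z=0$, take all $\nu_b=0$.

The lemma follows by starting the full program from the zero state. $\square$

For $x=(x^0,\dots,x^M)\in\mathbb R^{n_0}$, put

$$d_i(x):=\operatorname{dist}\big((x^{i-1},x^i),K_i\big),\qquad \rho(x):=\Big(\sum_{i=1}^Md_i(x)^2\Big)^{1/2}.$$

To control approximate runs, we use linear certificates. A *weight* is a linear functional on $\mathbb R^W$ with all coefficients in $[0,1]$. A *certificate from $\varphi$ to $\psi$* for a program of length $m$ is a sequence of weights $\varphi=\theta_0,\theta_1,\dots,\theta_m=\psi$ such that

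$$\theta_i(u')\le\theta_{i-1}(u)+\sigma\quad\text{for all }(u,u')\text{ in the }i\text{-th instruction}. \tag{2.7}$$

Certificates can be concatenated, and can be multiplied by a number in $[0,1]$. Since the states in an instruction are nonnegative, we may also raise the coefficients of $\theta_0$ and lower those of $\theta_m$ within $[0,1]$.

**Lemma 2.3.** *For every $a\in\mathcal A$, the program $\mathsf B_j(I)$ has certificates*

(i) *from $\lambda(Z)$ to $\lambda(Z)$;*

(ii) *from $3e_a(Z)$ to $e_{\pi_I(a)}(Z)$.*

*Their weights involve only $Z$ and registers of level at most $j$.*

*Proof.* For $j=0$, both statements are part of the definition of $\mathsf{Look}_t$. Let $j\ge1$, and let $J$ be one of $I_1,\dots,I_k$.

We begin with an observation. Suppose that, for each $c$, the program $\mathsf B_{j-1}(J)$ has a certificate from $\varphi_c(Z)$ to $\psi_c(Z)$ involving only $Z$ and levels below $j$. Then the part of $\mathsf C_j(J)$ between $\mathsf{Split}_j$ and $\mathsf{Merge}_j$ has a certificate

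$$\text{from}\quad\sum_c\varphi_c(Y_{j,c})\quad\text{to}\quad\sum_c\psi_c(Y_{j,c}). \tag{2.8}$$

To see this, treat the indices $c$ in order. Across $\mathsf{Load}_{j,c}$, replace the term $\varphi_c(Y_{j,c})$ by $\varphi_c(Z)$. Across $\mathsf B_{j-1}(J)$, use the given certificate and keep all other terms, whose registers do not change. Across $\mathsf{Store}_{j,c}$, replace $\psi_c(Z)$ by $\psi_c(Y_{j,c})$. Different terms always involve different registers, so all coefficients stay in $[0,1]$.

(i) Apply (2.8) with $\varphi_c=\psi_c=\lambda/H$. In (2.4), each word $b$ occurs in exactly $H$ of the registers $Y'_{j,c}$. Hence

$$\frac1H\sum_c\lambda(Y'_{j,c})=\sum_b\nu_b=\lambda(Z).$$

On $\mathsf{Merge}_j$, we have $\lambda(Z')=\frac1H\sum_c\lambda(Y_{j,c})$. So each $\mathsf C_j(J)$ has a certificate from $\lambda(Z)$ to $\lambda(Z)$, and concatenation proves (i).

(ii) Let $0\le\alpha\le3/(1+1/k)$, and put $a':=\pi_J(a)$. For $c=(\xi,\eta)$, choose

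$$\psi_c:=\frac\alpha H\,e_{a'},\qquad 
\varphi_c:=\begin{cases}\dfrac{3\alpha}H\,e_a,&\eta=a_\xi,\\[2mm] \dfrac\alpha H\,\lambda,&\eta\ne a_\xi.\end{cases}$$

Note that $\alpha/H\le1$. If $\eta=a_\xi$, the required certificate for $\mathsf B_{j-1}(J)$ comes from (ii) at level $j-1$. Otherwise it comes from (i), because $e_{a'}\le\lambda$ coefficientwise. Thus (2.8) applies. On $\mathsf{Merge}_j$, we have $\sum_c\psi_c(Y_{j,c})=\alpha e_{a'}(Z')$.

It remains to cross $\mathsf{Split}_j$. Let $\omega_b$ be the fraction of positions at which $b$ agrees with $a$, so that $e_a(\iota(b))=1-\omega_b$. By (2.4),

$$\begin{aligned}
\sum_c\varphi_c(Y'_{j,c})&=\alpha\sum_b\nu_b\big[\,3\omega_b\,e_a(\iota(b))+(1-\omega_b)\big]\\
&=\alpha\sum_b\nu_b(1+3\omega_b)\,e_a(\iota(b))\\
&\le\alpha(1+3\delta)\,e_a(Z).
\end{aligned}$$

In the last step, the term $b=a$ vanishes, and $\omega_b\le\delta$ for all other $b$. Therefore $\mathsf C_j(J)$ has a certificate from $\alpha(1+1/k)e_a(Z)$ to $\alpha e_{\pi_J(a)}(Z)$.

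Use this for $J=I_i$, $i=1,\dots,k$, with $\alpha=(1+1/k)^{k-i}$ and with $a$ replaced by its image under the preceding tables of $I$. Concatenation gives a certificate from $(1+1/k)^ke_a(Z)$ to $e_{\pi_I(a)}(Z)$. Since $(1+1/k)^k<3$, assertion (ii) follows. $\square$

**Lemma 2.4.** *There is a map $\hat a:\mathbb R^{n_0}\to\mathcal A$, independent of the tables, such that $\hat a(x)=a_T$ whenever*

$$\rho(x)\le\frac1{10\sqrt n}. \tag{2.9}$$

*Proof.* Let $\hat Z$ be the work register of the projection of $(x^{M-1},x^M)$ onto $K_M=\mathsf{End}$. Then $\hat Z\in\mathcal S$ and $\lambda(\hat Z)=1$. By (2.3), at most one word $a$ satisfies $e_a(\hat Z)<1/3$. Let $\hat a(x)$ be that word, or $a_0$ if there is none.

The instruction $\mathsf{Start}$ has a certificate from $0$ to $3e_{a_0}(Z)$. By Lemma 2.3, the program $K_1,\dots,K_{M-1}$ therefore has a certificate from $0$ to $e_{a_T}(Z)$. Every weight has Euclidean norm at most $\sqrt W$. Applying (2.7) at the nearest point of $K_i$, we get

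$$\theta_i(x^i)\le\theta_{i-1}(x^{i-1})+\sigma+\sqrt{2W}\,d_i(x),\qquad 1\le i<M.$$

Moreover, $e_{a_T}(\hat Z)\le\theta_{M-1}(x^{M-1})+\sqrt W d_M(x)$. Summation, the Cauchy–Schwarz inequality and (2.6) yield

$$e_{a_T}(\hat Z)\le M\sigma+\sqrt{2WM}\,\rho(x)\le\frac16+\frac{\sqrt2}{10}<\frac13 .$$

Hence $\hat a(x)=a_T$. $\square$

The next lemma shows that a query reveals at most one table entry for each copy of $\mathsf{Look}_t$, wherever the query is made.

**Lemma 2.5.** *Let $V\subseteq\mathbb R^{2W}$ have diameter less than $\sigma$. There is a word $a$, depending only on $V$, such that the restriction to $V$ of the projection onto $\mathsf{Look}_t$ is determined by $\pi_t(a)$.*

*Proof.* Let $K:=\mathsf{Look}_t$, and let $K^0$ be the polytope obtained by omitting (2.5). Let $E_a$ be the half-space in (2.5) indexed by $a$, and put

$$U_a:=\{(u,u')\in K^0:\ 3e_a(Z)+\sigma\le\lambda(Z)\}.$$

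The sets $K^0$ and $U_a$ do not depend on the tables. On $K^0$ we have $e_{\pi_t(a)}(Z')\le\lambda(Z')=\lambda(Z)$. Hence

$$\text{the inequality defining }E_a\text{ is strict on }K^0\setminus U_a. \tag{2.10}$$

Let $b\ne a$. The functional $3e_b(Z)-\lambda(Z)$ is at most $-\sigma$ on $U_b$. On $U_a$, by (2.3), it is at least $\lambda(Z)-3e_a(Z)\ge\sigma$. Its coefficients lie in $[-1/H,2/H]$, so its norm is at most $2\sqrt{Q/H}\le2$. Thus points of $U_a$ and $U_b$ are at distance at least $\sigma$.

Since $P_{K^0}$ is nonexpansive, $P_{K^0}(V)$ meets at most one of the sets $U_a$. Let $a$ be its index, or $a_0$ if it meets none. Take $v\in V$ and put $p:=P_{K^0\cap E_a}(v)$. If $p$ lies on the boundary of $E_a$, then $p\in U_a$ by (2.10). Otherwise $p$ locally minimizes the distance to $v$ over $K^0$, so $p=P_{K^0}(v)$ by convexity. In both cases, $p\notin U_b$ for all $b\ne a$, and (2.10) gives $p\in K$. As $K\subseteq K^0\cap E_a$, we conclude that

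$$P_K(v)=P_{K^0\cap E_a}(v).$$

The right side depends on the tables only through $\pi_t(a)$. $\square$

The last lemma is the usual argument for pointer chasing.

**Lemma 2.6.** *Let all entries of the tables be independent and uniformly distributed in $\mathcal A$. Suppose that a deterministic procedure reads entries in $T-1$ rounds, choosing the entries of each round from the answers of earlier rounds, and reads at most $m\ge1$ entries of each table in total. Then it outputs $a_T$ with probability at most $Tm/|\mathcal A|$.*

*Proof.* Let $\Omega_t$ be the event that, for every $t'\le t$, the entry $\pi_{t'}(a_{t'-1})$ is not read before round $t'$. The event $\Omega_1$ is certain.

Condition on $\pi_1,\dots,\pi_{t-1}$ and on the answers of the first $t-1$ rounds. These data determine $a_{t-1}$, whether $\Omega_t$ occurs, and all entries requested in the first $t$ rounds. On $\Omega_t$, the entry $a_t=\pi_t(a_{t-1})$ is still uniformly distributed.

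For $t<T$, the word $a_t$ is therefore among the positions of $\pi_{t+1}$ requested in the first $t$ rounds with conditional probability at most $m/|\mathcal A|$. Hence $\Pr(\Omega_t\setminus\Omega_{t+1})\le m/|\mathcal A|$. For $t=T$, the conditioning determines the output, so on $\Omega_T$ the output is correct with conditional probability at most $1/|\mathcal A|$. The total is at most $((T-1)m+1)/|\mathcal A|\le Tm/|\mathcal A|$. $\square$

**Theorem 2.1.** *Let Assumption 2.1 hold. There are two finite families of maps $F:\mathbb R^n\to\mathbb R^n$ of half-bandwidth at most $4W$, with associated tolerances $\varepsilon$, as follows.*

(i) *Each map of the first family is monotone, piecewise affine and $4$-Lipschitzian, and has a zero in $\{0,1\}^n$. The tolerance is $\varepsilon=n^{-1/2}/10$.*

(ii) *Each map of the second family is the gradient of a $C^\infty$ convex function, is $3$-Lipschitzian and $\mu$-strongly monotone with $\mu=n^{-2}/1000$, and has a zero of norm at most $3\sqrt n$. The tolerance is $\varepsilon=n^{-3/2}/2000$.*

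*For either family and every $q$-parallel method with fewer than $k^\ell$ rounds, there is a map $F$ in the family for which the output $x$ satisfies $\|F(x)\|\le\varepsilon$ with probability at most $1/n$.*

*Proof.* Both families are indexed by the tables. Put

$$Ax:=\big((x^{i-1},x^i)\big)_{i=1}^M,\qquad K:=K_1\times\dots\times K_M,\qquad G:=I-P_K.$$

Then $\|A\|^2\le2$ and $\|G(Ax)\|=\rho(x)$. By Lemma 2.2, $G(Ax^*)=0$. A map in fewer than $n$ variables is extended to $\mathbb R^n$ by unused variables and zero components, and $x^*$ is extended by zeros. We first show that, in each family, a small residual implies (2.9).

(i) For $y=(y^1,\dots,y^M)$ with $y^i\in\mathbb R^{2W}$, define

$$F(x,y):=\big(A^TG(Ax+y),\ \ y-G(Ax+y)\big). \tag{2.11}$$

This is the saddle map of the augmented Lagrangian [22] for the constraint $Ax\in K$. It uses at most $3n_0\le n$ variables and vanishes at $(x^*,0)$. It is piecewise affine because $K$ is a polytope. Its Lipschitz constant is at most $\sqrt3\cdot\sqrt3+1=4$.

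Write $\Delta$ for differences between two points, and put $g:=G(Ax+y)$. By (2.1),

$$\begin{aligned}
\langle\Delta F,(\Delta x,\Delta y)\rangle&=\langle\Delta g,A\Delta x+\Delta y\rangle-2\langle\Delta g,\Delta y\rangle+\|\Delta y\|^2\\
&\ge\|\Delta g-\Delta y\|^2\ge0 .
\end{aligned}$$

Thus $F$ is monotone. Order the variables as $x^0,y^1,x^1,\dots,y^M,x^M$. The $i$-th instruction couples only the $4W$ consecutive variables $(x^{i-1},y^i,x^i)$, so the half-bandwidth is at most $4W$.

The second component of (2.11) equals $P_K(Ax+y)-Ax$, whose norm is at least $\rho(x)$. Hence $\|F(x,y)\|\le\varepsilon$ implies (2.9).

(ii) Let $F_0(x):=A^TG(Ax)$. This is the gradient of the convex function $\rho^2/2$. It is $2$-Lipschitzian, has half-bandwidth at most $2W$, and vanishes at $x^*$.

Every instruction lies in the unit cube. For $x\in\mathbb R^{n_0}$, this gives $\operatorname{dist}(x,[0,1]^{n_0})\le\rho(x)$, and so $\|x-x^*\|\le\rho(x)+\sqrt n$. By (2.1),

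$$\rho(x)^2\le\langle F_0(x),x-x^*\rangle\le\|F_0(x)\|\big(\rho(x)+\sqrt n\big).$$

The function $t\mapsto t^2/(t+\sqrt n)$ is increasing for $t\ge0$. Consequently,

$$\|F_0(x)\|\le n^{-3/2}/110\quad\text{implies (2.9)}. \tag{2.12}$$

Put $\beta:=\mu\sqrt n=2\varepsilon$. Let $\chi$ be a $C^\infty$ probability density on $\mathbb R^n$ supported in the ball of radius $n^{-2}/4000$ about the origin, and define

$$F(x):=(F_0*\chi)(x)+\mu x.$$

This map is a $C^\infty$ gradient with the stated bandwidth, Lipschitz constant and strong monotonicity. Moreover, $\|F_0*\chi-F_0\|\le\beta/2$ everywhere. Hence $\|F(x^*)\|\le3\beta/2$, and the zero of $F$ lies within $3\sqrt n/2$ of $x^*$. Its norm is therefore at most $3\sqrt n$.

Suppose that $\|F(x)\|\le\varepsilon=\beta/2$. Strong monotonicity gives $\mu\|x-x^*\|\le2\beta$, so $\mu\|x\|\le3\beta$. It follows that

$$\|F_0(x)\|\le\frac\beta2+\frac\beta2+3\beta=\frac{n^{-3/2}}{250},$$

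and (2.12) yields (2.9).

We now prove the lower bound for both families. Choose the tables uniformly at random, and fix the random seed of the method. The answer to one query is determined by the restrictions of the projections $P_{K_i}$ to certain sets $V_i$. These sets depend only on the query point, and have diameter at most $4n^{-2}<\sigma$. By Lemma 2.5, the answer can be computed by reading one entry of $\pi_t$ for each copy of $\mathsf{Look}_t$. The positions of these entries depend only on the query point.

A method with at most $T-1$ rounds can therefore be simulated by reading the tables in $T-1$ rounds. The number of entries read from each table is at most

$$qTD^\ell=q(kD)^\ell\le qn.$$

If the output has residual at most $\varepsilon$, then Lemma 2.4 recovers $a_T$ without reading any further entry. By Lemma 2.6, this happens with probability at most

$$\frac{Tqn}{2^s}\le\frac{Tqn}{qn^3}\le\frac1n .$$

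The same bound holds after averaging over the seed. Hence, for some fixed choice of the tables, it holds with respect to the seed alone. $\square$

**Remark 2.2.** Neither the queries nor the output are required to be feasible. Part (i) therefore applies to (1.1) for every closed convex $\Psi\supseteq[0,1]^n$, in particular for $\mathbb R^n$ and $\mathbb R^n_+$, with projections onto $\Psi$ free of charge.

## 3. DEPENDENCE ON THE DIMENSION, THE ACCURACY AND THE BANDWIDTH

Each level of the construction multiplies the number of necessary rounds by $k$, and multiplies the length by at most $5kD=270k^3s$. Taking $k$ to be a large power of $s$ gives the first consequence.

**Corollary 3.1.** *Let $0<\gamma<1/3$ and $b\ge1$. There is a constant $C$ such that, for all large $n$, the following holds. There are families as in Theorem 2.1(i) and (ii), of half-bandwidth at most $(\log n)^C$, on which every method with at most $n^\gamma$ rounds, and at most $\exp((\log n)^b)$ queries per round, has worst-case success probability at most $1/n$.*

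*Proof.* Let $q:=\lfloor\exp((\log n)^b)\rfloor$. Then $s\to\infty$ and $s=O((\log n)^b)$. Fix a positive integer $m$ with $m/(3m+1)>\gamma$, and put $k:=s^m$.

For large $n$, condition (2.2) holds with $\ell=1$. Let $\ell$ be the largest integer for which it holds. Then $\ell\le\log n$, so both $W$ and $5kD=270s^{3m+1}$ are bounded by powers of $\log n$. By the maximality of $\ell$,

$$(270s^{3m+1})^\ell=n^{1-o(1)}.$$

Hence $k^\ell=n^{m/(3m+1)-o(1)}>n^\gamma$ for large $n$, and Theorem 2.1 applies. $\square$

Let the methods start at the origin. In family (i) we may take $L=4$ and $R=\sqrt n$, so that $LR/\varepsilon=40n$. In family (ii) we may take $\kappa=L/\mu=3000n^2$. For every $\gamma<1/3$, Corollary 3.1 thus gives the lower bounds

$$n^{\gamma},\qquad\Omega\big((LR/\varepsilon)^{\gamma}\big),\qquad\Omega\big((\sqrt\kappa)^{\gamma}\big)$$

at polylogarithmic bandwidth. The choice $k=2$ isolates the role of the bandwidth.

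**Corollary 3.2.** *There is $c>0$ such that, for every large $w$, there is a dimension $n\le2^w$ with the following property. On families as in Theorem 2.1(i) and (ii), of half-bandwidth at most $w$, every method with success probability at least $1/2$ needs, in the worst case, at least*

$$2^{\lfloor c\,w^{1/3}(\log_2w)^{-2/3}\rfloor}$$

*evaluations. In particular, no method solves all banded monotone Lipschitzian systems with a number of evaluations polynomial in $w$ and $\log(nLR/\varepsilon)$.*

*Proof.* Take $q=1$, $k=2$, $\ell=\lfloor c\,w^{1/3}(\log_2w)^{-2/3}\rfloor$ and $n=w^\ell$. Then $s\le4\ell\log_2w$ and $D\le864\,\ell\log_2w$. For a sufficiently small absolute constant $c$,

$$4W\le8\ell D^2\le8\cdot864^2\,\ell^3(\log_2w)^2\le w.$$

For large $w$, we also have $10D\le\sqrt w$. Therefore $12W(10D)^\ell\le3w^{1+\ell/2}\le n$, and Theorem 2.1 gives the lower bound $2^\ell$. Finally, $\log_2n\le w$ and $\log(nLR/\varepsilon)=O(\log n)$, whereas $2^\ell$ grows faster than every power of $w$. $\square$

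**Remark 3.1.** A restriction on the number of queries per round is necessary. Let $\Psi=\mathbb R^n$, and take a grid of mesh at most $\varepsilon/(L\sqrt n)$ in $[-R,R]$. Evaluate $F$ at all vectors with entries in this grid that are periodic in the index with period $2w+1$. This takes one round of at most $(2+2\sqrt nLR/\varepsilon)^{2w+1}$ evaluations. It determines every component of $F$ on the whole product grid, which contains a point with residual at most $\varepsilon$. In particular, the constant $C$ in Corollary 3.1 must grow with $b$.

**Remark 3.2.** Lemma 2.5 applies to each instruction separately. The lower bound on rounds therefore also holds for the convex sum $\frac12\sum_id_i^2$, with the goal (2.9), when each term may be evaluated at $q$ points of its own per round. For sums of low-dimensional convex terms, the total number of term evaluations can be nearly linear [10, 11]. Our result shows that these evaluations cannot in general be grouped into polylogarithmically many rounds, even when the terms form a chain.

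## 4. AN APPLICATION TO THE $\ell_1$-REGULARIZED PROBLEM

Consider

$$\min_x\ f(x)+\tau\|x\|_1,\qquad\tau>0, \tag{4.1}$$

with a smooth convex loss $f$. As in [1], write $x=u-v$ and express optimality by the equation

$$\Phi(u,v):=\min\left\{\begin{bmatrix}u\\v\end{bmatrix},\begin{bmatrix}\tau\mathbf 1+\nabla f(u-v)\\ \tau\mathbf 1-\nabla f(u-v)\end{bmatrix}\right\}=0, \tag{4.2}$$

where $\mathbf 1$ is the vector of ones and the minimum is taken componentwise. Suppose that $f$ is a least squares loss whose Hessian has half-bandwidth $w$, as in one-dimensional deblurring with a short kernel. Then $2w+2$ gradients determine the problem. For a nonquadratic loss, the situation is different.

**Corollary 4.1.** *Let $0<\gamma<1/3$ and $\tau>0$. For all large $n$, there is a finite family of $C^\infty$ losses $f$, with Hessians of half-bandwidth $(\log n)^{O(1)}$ and eigenvalues in $[n^{-2}/1000,\,3]$, such that the following holds. Every method that evaluates $\nabla f$ and its derivatives at no more than $n^\gamma$ points finds $(u,v)$ with $\|\Phi(u,v)\|\le\tau\sqrt n$ with probability at most $1/n$, for some loss in the family.*

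*Proof.* Let $F=\nabla h$ range over family (ii) of Corollary 3.1. Put $t:=4000n^2\tau$ and $f(x):=t^2h(x/t)$. Then $\nabla f(x)=tF(x/t)$, and the Hessian has the stated properties.

Let $g:=\nabla f(u-v)$. By (4.2), $\tau+g_i\ge\Phi_i$ and $\tau-g_i\ge\Phi_{n+i}$. Hence $|g_i|\le\tau+\max\{|\Phi_i|,|\Phi_{n+i}|\}$, and so $\|g\|\le\tau\sqrt n+\|\Phi(u,v)\|$. If $\|\Phi(u,v)\|\le\tau\sqrt n$, then

$$\Big\|F\Big(\frac{u-v}t\Big)\Big\|\le\frac{2\tau\sqrt n}t=\frac{n^{-3/2}}{2000}.$$

The assertion now follows from Corollary 3.1. $\square$

## 5. THE CONCLUSION

A polylogarithmic bandwidth makes an affine system solvable with polylogarithmically many evaluations. We have shown that nonlinear monotone systems of such bandwidth can require $n^{\gamma}$ sequential evaluations at inverse-polynomial accuracy, for every $\gamma<1/3$. This remains true for smooth strongly convex losses with polynomial condition number. No choice of search direction, line search or Jacobian approximation avoids the bound.

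The results are asymptotic, and the constants are large. Two questions remain open. We do not know whether the exponent $1/3$ is optimal. We also do not know whether polylogarithmically many evaluations suffice when the bandwidth is a fixed constant. By Corollary 3.2, any such upper bound cannot be polynomial jointly in the bandwidth and in $\log(nLR/\varepsilon)$.
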